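\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\G{\mathcal{G}}
\def\K{\mathcal{K}}
\def\sS{\mathsf{S}}
\def\sT{\mathsf{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bf Hamiltonian Deep Neural Networks Need Width Exactly $4n$\\
for Universal Approximation without Exploding Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how wide a Hamiltonian Deep Neural Network (HDNN) must be in order to combine universal approximation with bounded gradients. Zakwan, d'Angelo and Ferrari-Trecate proved that HDNNs of width $2n$ approximate every continuous map of $\R^n$ on compact sets. Their construction, however, changes the structure matrix at every layer, and so gives up the symplectic property that motivates the architecture. We keep this matrix fixed and require the sensitivity matrices to stay bounded, on some neighborhood of the data, as the error tends to zero. For $n\ge2$, we prove that all Lipschitz maps from the $n$-cube to $\R^m$ can be approximated in this way if and only if the width is at least $2(n+m)$, which is $4n$ when $m=n$. Below the threshold, a generic Lipschitz map forces the gradients to explode, whatever the depth. We also find the exact threshold for arbitrary affine input layers, and an explicit target for which the explosion at width $2n$ is polynomial in the accuracy.
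\end{abstract}

\section{INTRODUCTION}
A deep architecture should be rich enough to represent the target, and its gradients should remain of moderate size when they are propagated through many layers. The first requirement is usually expressed by a Universal Approximation Property (UAP). For shallow networks the UAP is classical \cite{cybenko,pinkus}, and for deep narrow networks much is known about the least width that allows it, see \cite{rochau} and the references therein. Such results put no bound on the derivatives of the approximating networks. Universality under a Lipschitz constraint is more delicate, and it was established only recently for vector-valued targets, with networks of unrestricted width \cite{murari}.

The second requirement has motivated architectures obtained by discretizing differential equations \cite{haber}. In particular, the Hamiltonian Deep Neural Networks (HDNNs) of \cite{galimberti} apply the Semi-Implicit Euler (SIE) method to a Hamiltonian system with a constant structure matrix $J$. Their Backward Sensitivity Matrices (BSMs) are symplectic, and hence have norm at least one. It is also shown in \cite{galimberti} that the BSMs can explode, and regularization is proposed as a remedy. The closely related SympNets approximate symplectic maps \cite{jin,tapley} and symplectic embeddings \cite{feng}. Targets without any symplectic structure require a lifting to a larger space. For instance, \cite{celledoni} approximates maps by composing linear layers with Hamiltonian flows on a doubled space.

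For HDNNs, the UAP was proved in \cite{zakwan}: if the state $(p,q)\in\R^{2n}$ starts at $(\xi,0_n)$, then the restricted flow $\xi\mapsto q_N$ can approximate any continuous map. In that proof $J$ is chosen anew at each layer, so the flow is in general not symplectic. This leaves open whether a symplectic HDNN can be universal while its gradients are kept under control, and how many features this takes.

\subsection{Contributions}
We answer this question exactly. First, we prove that, for $n\ge2$ inputs and $m$ outputs, the least width at which all Lipschitz maps can be approximated with bounded BSMs near the data is $2(n+m)$. Hence the theorem of \cite{zakwan} can be strengthened in this direction if and only if its width is doubled. The lower bound holds for every depth and activation function. We know of no published width lower bound of this kind for symplectic networks. Second, we show that the threshold becomes $2(\lceil n/2\rceil+m)$ if the input may be written into both halves of the state. Third, we exhibit a target made of two ReLU neurons for which accuracy $\eps$ at width $2n$ forces BSMs of order at least $\eps^{-1/4}$.

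The lower bound is a symplectic counterpart of the theorem of Burago and Kleiner \cite{bk} and McMullen \cite{mcmullen} that some bounded densities are not Jacobians of bi-Lipschitz maps; see \cite{viera,dkk,takac} for generic and stronger versions. From these works we borrow the idea of perturbing the datum where a solution is almost maximally stretched. Their conclusions do not apply here, because our equation has no prescribed density and always has Lipschitz solutions. The obstruction comes instead from the logarithmic gain of integrability of Jacobians \cite{muller,clms}. The upper bounds rely on the extension of \cite{alm}, which is also used in \cite{murari}.

{\it Organization:} Section~\ref{sec:pre} introduces the networks and the problem. Section~\ref{sec:main} states the two thresholds (Theorems~\ref{th:main} and~\ref{th:general}). Section~\ref{sec:ex} discusses the explicit target (Proposition~\ref{prop:rate}), and Section~\ref{sec:con} lists open questions. All proofs are in the Appendix.

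\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the canonical basis vectors, and $\avg_S$ for the mean over a set $S$. Throughout, $\Omega=[-1,1]^n$. A map $F$ is $K$-bi-Lipschitz if $K^{-1}\|a-b\|\le\|F(a)-F(b)\|\le K\|a-b\|$. In every even dimension, $\omega=\sum_i dp_i\wedge dq_i$ is the standard symplectic form. The pull-back $F^*\omega$ by a Lipschitz map has coefficients $\omega(\partial_iF,\partial_jF)$, defined almost everywhere (a.e.). The space $\mathrm{Lip}_1$ of $1$-Lipschitz maps $\Omega\to\R^m$ carries the uniform distance, for which it is complete. A set is meagre if it is a countable union of nowhere dense sets.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{HDNNs with a fixed structure matrix}
An HDNN of width $2d$ and depth $N$ has states $x_j=(p_j,q_j)\in\R^d\times\R^d$. With $J=\left[\begin{smallmatrix}0&-X^\top\\X&0\end{smallmatrix}\right]$ and block-diagonal weights, the SIE layers of \cite{galimberti,zakwan} read
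\begin{equation}\label{eq:hdnn}
p_{j+1}=p_j-hX^\top\nabla U_j(q_j),\qquad q_{j+1}=q_j+hX\nabla V_j(p_{j+1}),
\end{equation}
for $j=0,\dots,N-1$. Each of the potentials $U_j,V_j$ has the form
\begin{equation}\label{eq:pot}
z\mapsto\sum_{i=1}^d\tilde\sigma(a_i^\top z+b_i)+\eta^\top z
\end{equation}
with its own weights. The activation $\sigma=\tilde\sigma'$ is Lipschitz, non-polynomial, and $C^1$ outside a finite set, as are all the examples in \cite{zakwan}. The depth and the common step size $h>0$ are free. The matrix $X$ is fixed and invertible. Replacing $p$ by $X^{-\top}p$, which affects only the constants below, we take $X=I$. We denote the flow $x_0\mapsto x_N$ by $\Phi$.

The input and output layers are
\begin{equation}\label{eq:io}
x_0=\iota(\xi)=E\xi+c,\qquad \varphi(\xi)=W_oq_N+b_o\in\R^m .
\end{equation}
We call the input layer \emph{restricted} if $q_0$ does not depend on $\xi$. This includes the zero padding used in \cite{zakwan}, where the output is also read from $q_N$.

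\subsection{Stable Universal Approximation Property}
Let $\U_\rho\subset\R^{2d}$ be the open $\rho$-neighborhood of $\iota(\Omega)$. The \emph{sensitivity} of the network is the size of its largest BSM,
\begin{equation}\label{eq:gamma}
\Gamma_\rho=\max_{0\le j<N}\ \esssup_{x_0\in\U_\rho}\left\|\frac{\partial x_N}{\partial x_j}\right\| .
\end{equation}
The margin $\rho$ makes the bound robust to noise in the initial state. Since the singular values of a symplectic matrix come in reciprocal pairs, all singular values of the BSMs lie in $[1/\Gamma_\rho,\Gamma_\rho]$. Conversely, an explosion in one direction is always accompanied by vanishing in another.

\begin{definition}[Stable UAP]\label{def:stable}
A map $f:\Omega\to\R^m$ is \emph{stably approximable} at width $2d$ if there are $K,\rho>0$ such that, for every $\eps>0$, some network \eqref{eq:hdnn}--\eqref{eq:io} satisfies
\[
\sup_{\xi\in\Omega}\|f(\xi)-\varphi(\xi)\|\le\eps,\qquad \max\{\|E\|,\|W_o\|,\Gamma_\rho\}\le K .
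\]
The \emph{stable UAP} holds at width $2d$ if every Lipschitz map is stably approximable.
\end{definition}

The constants $K$ and $\rho$ may depend on $f$. A stably approximable map is $K^3$-Lipschitz, so no larger class of targets can be considered.

We will use two known results. The first is the div--curl theorem of \cite{clms}, combined with the duality between the Hardy space and BMO \cite{fs}. Here $\|\zeta\|_{\rm BMO}$ is the supremum of $\avg_C|\zeta-\avg_C\zeta|$ over axis-parallel cubes $C$.

\begin{proposition}\label{prop:clms}
For $n\ge2$, $a,b\in W^{1,2}(\R^n)$ and bounded $\zeta$,
\[
\left|\int\zeta\,(\partial_1a\,\partial_2b-\partial_2a\,\partial_1b)\right|\le C_n\|\zeta\|_{\rm BMO}\|\nabla a\|_{L^2}\|\nabla b\|_{L^2}.
\]
\end{proposition}

The second is derived in \cite[proof of Theorem 2]{alm} from the extension theorem of Wells and Le Gruyer.

\begin{proposition}\label{prop:alm}
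Let $S\subset\R^r$ and let $f:S\to\R^m$ be $L$-Lipschitz. There is a function $H_f:\R^r\times\R^m\to\R$ with $L$-Lipschitz gradient such that $\nabla H_f(z,0)=(0,f(z))$ for all $z\in S$.
\end{proposition}

\subsection{Problem formulation}
{\it Problem 1: Given $n$ and $m$, find the least width at which HDNNs with restricted input layers have the stable UAP.}

We also ask how much a general input layer helps, and how fast $\Gamma_\rho$ must grow at the width used in \cite{zakwan}.

\section{Main Results}\label{sec:main}
Problem 1 is solved by the following theorem.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $m\ge1$. HDNNs with restricted input layers have the stable UAP at width $2d$ if and only if $d\ge n+m$. More precisely:
\begin{enumerate}
\item[(i)] If $d\ge n+m$, then for every $L$-Lipschitz $f$ and all $\eps,\rho>0$ there is a network with error at most $\eps$, with $\|E\|=\|W_o\|=1$, and with $\Gamma_\rho\le2(1+L)$.
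\item[(ii)] If $d<n+m$, then some $f$ of class $C^1$, and $C^\infty$ except at one point, is not stably approximable. Moreover, the stably approximable elements of $\mathrm{Lip}_1$ form a meagre set.
\end{enumerate}
\end{theorem}

In other words, for $m=n$ and any width up to $4n-2$, there is one target on which every sequence of increasingly accurate networks, with bounded input and output layers, has exploding BSMs in every neighborhood of the data. A regularizer that bounds these quantities then leaves a positive error, which no depth can remove. At width $4n$ the obstruction disappears, and the sensitivity can be bounded independently of the dimension.

\begin{remark}[Key ingredients for the lower bound]
Bounded sensitivity yields, in the limit, a bi-Lipschitz map $(f,P,w)$ with $\sum_idP_i\wedge df_i+w^*\omega=0$. Here $P$ is conjugate to the output and $w\in\R^{2(d-m)}$ collects the spare features. Counting dimensions gives only $2d\ge n+m$. The factor of two is gained in three steps. \emph{i)} If $d-m<n$, then $Dw$ has a kernel wherever $f$ is locally constant. \emph{ii)} Thin ramps of $f$ parallel to this kernel, occupying a fraction $\delta$ of the volume, force a variance of $Dw$ much larger than $\delta$. \emph{iii)} The ramps themselves carry only $O(\delta)$ of it, so inserting them where $\|Dw\|_F$ is almost maximal is contradictory. The proof uses only that $\Phi$ is a bi-Lipschitz homeomorphism with symplectic Jacobian, and only the term $j=0$ of \eqref{eq:gamma}. It thus applies to any architecture with such a flow, including SympNets.
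\end{remark}

\begin{remark}[Layer-dependent structure matrices]
Theorem~\ref{th:main} is consistent with \cite[Theorem 1]{zakwan}. If $X$ depends on $j$, a layer can add $v\,\sigma(a^\top p+b)$ to $q$ for any vector $v$ and any $a\ne0$. Sums of such terms approximate smooth maps in the Lipschitz norm, and width $2n$ then gives the stable UAP for $m=n$; see Steps 1 and 3 in the proof of Lemma~\ref{lem:real}. The doubling is therefore the price of a shared $J$.
\end{remark}

\begin{remark}[Sharpness of the hypotheses]
If $f$ is the restriction of a $C^2$ map on $\R^n$, then $d=n+m-1$ suffices. Indeed, the $C^2$ potential $\int_0^{z_1}f_1(t,z_2,\dots,z_n)\,dt+\sum_{i\ge2}y_if_i(z)$ has $f_1,\dots,f_m$ among its partial derivatives at $y=0$, and it can replace $H_f$ in the proof of (i). Hence $C^1$ cannot be improved to $C^2$ in (ii). For $n=m=1$ the same potential handles every Lipschitz $f$, so the assumption $n\ge2$ cannot be dropped.
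\end{remark}

So far the input has been written into $p_0$ only. The next result shows exactly how much is saved by removing this restriction.

\begin{theorem}\label{th:general}
Let $n\ge2$ and $m\ge1$. HDNNs with arbitrary affine input layers have the stable UAP at width $2d$ if and only if $d\ge\lceil n/2\rceil+m$. Statements (i) and (ii) of Theorem~\ref{th:main} hold with this threshold, and with $C_de^{L}$ in place of $2(1+L)$, where $C_d$ depends only on $d$.
\end{theorem}

For $m=n$, the least width is thus $3n$ rounded up to an even number.

\section{An Explicit Example}\label{sec:ex}
The target in Theorem~\ref{th:main}(ii) has structure at infinitely many scales. At width $2n$, the explosion already occurs for the $1$-Lipschitz map
\begin{equation}\label{eq:corner}
f(\xi)=\big(\max\{\xi_1,0\},\ \max\{-\xi_1,0\},\ 0,\dots,0\big)\in\R^n .
\end{equation}

\begin{proposition}\label{prop:rate}
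Let $d=m=n\ge2$, $\iota(\xi)=(\xi,0_n)$, $\varphi(\xi)=q_N$ and $0<\eps\le\rho\le1$. Every HDNN that approximates \eqref{eq:corner} on $\Omega$ with error at most $\eps$ satisfies
\[
\Gamma_\rho\ge\tfrac13\,(\rho/\eps)^{1/4}.
\]
Conversely, this accuracy is attained by an HDNN with $\Gamma_1\le C_n\eps^{-1/2}$.
\end{proposition}

Thus the target is approximable at width $2n$, but only with polynomially large gradients. At width $4n$, Theorem~\ref{th:main} gives $\Gamma_\rho\le4$ for every $\eps$.

\section{Conclusion and Future Work}\label{sec:con}
We found the exact width at which HDNNs with a fixed invertible structure matrix are universal with bounded gradients near the data. For the input and output layers of \cite{zakwan}, it is twice the width used there.

Several questions remain. We have not determined the optimal exponent in Proposition~\ref{prop:rate}, which lies in $[1/4,1/2]$, nor the growth rate at intermediate widths. Our constructions come with no bound on the depth. Finally, the threshold may be different for output layers that read both $p_N$ and $q_N$.

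\section*{Appendix}
\setcounter{subsection}{0}
Parts A--C prove statement (ii) of both theorems at once. Parts D and E prove statement (i).

\subsection{From networks to lifts}
We repeatedly use the weak continuity of Jacobians: if $a_\nu\to a$ and $b_\nu\to b$ uniformly, with bounded Lipschitz constants, then $da_\nu\wedge db_\nu=d(a_\nu\,db_\nu)$ tends to $da\wedge db$ in the sense of distributions.

\begin{lemma}\label{lem:flow}
If $\Gamma_\rho\le K$, then for all $a,b\in\iota(\Omega)$
\begin{equation}\label{eq:bilip}
K^{-1}\min\{\|a-b\|,\rho\}\le\|\Phi(a)-\Phi(b)\|\le K\|a-b\| .
\end{equation}
Moreover, $(\Phi\circ\jmath)^*\omega=\jmath^*\omega$ a.e.\ for every affine map $\jmath:\R^r\to\R^{2d}$.
\end{lemma}
\begin{proof}
Each half of \eqref{eq:hdnn} is a bi-Lipschitz homeomorphism of $\R^{2d}$ whose Jacobian is symplectic a.e., and so is $\Phi$. The upper bound holds because $\U_\rho$ is open and convex. A symplectic matrix and its inverse have the same norm, so $\Phi^{-1}$ is locally $K$-Lipschitz on $\Phi(\U_\rho)$. The preimage of the segment from $\Phi(a)$ to $\Phi(b)$ is a path from $a$ to $b$. It stays in $\U_\rho$ until it first reaches distance $\min\{\|a-b\|,\rho\}$ from $a$, which gives the lower bound.

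By Fubini's theorem, the last claim holds with $\jmath+z$ in place of $\jmath$ for a.e.\ $z\in\R^{2d}$. Let $z\to0$ and use weak continuity.
\end{proof}

In the \emph{restricted case} (Theorem~\ref{th:main}) put $k=n-1$. In the \emph{general case} (Theorem~\ref{th:general}) put $k=\lceil n/2\rceil-1$. In both cases we have to exclude $d\le m+k$.

\begin{definition}\label{def:lift}
Let $f$ be an $\R^m$-valued map on a closed ball or cube of $\R^n$. A \emph{$K$-lift} of $f$ is a map $(P,w)$ into $\R^m\times\R^{2k}$ such that $(f,P,w)$ is $K$-bi-Lipschitz and
\begin{equation}\label{eq:lift}
\sum_{i=1}^m dP_i\wedge df_i+w^*\omega=\alpha\quad\text{a.e.}
\end{equation}
Here $\alpha=0$ in the restricted case, and $\alpha$ may be any constant $2$-form in the general case.
\end{definition}

Let $Z(f)$ be the open set of interior points near which $f$ is constant. Lifts have the following properties.
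\begin{enumerate}
\item[(L1)] The conditions on $F=(f,P,w)$ are preserved by restriction, by adding constants, and by the rescalings $F\mapsto r^{-1}F(\xi_0+rO\,\cdot)$ with $O$ orthogonal.
\item[(L2)] If $f_\nu\to f$ uniformly, then any $K$-lifts of the $f_\nu$ that vanish at a given point have a subsequence converging uniformly to a $K$-lift of $f$. This follows from the Arzel\`a--Ascoli theorem and weak continuity.
\item[(L3)] $Dw$ has a nonzero kernel a.e.\ on $Z(f)$. In the general case this holds because $2k<n$. In the restricted case, $\omega$ vanishes on the range of $Dw$ by \eqref{eq:lift}, so this range has dimension at most $k<n$.
\end{enumerate}
Call $f:\Omega\to\R^m$ \emph{degenerate} if $a^\top f$ is constant for some unit vector $a$, or if $\partial_vf\equiv0$ for some unit vector $v$.

\begin{lemma}\label{lem:red}
Let $f$ be non-degenerate and stably approximable with $d\le m+k$. Then, for all large $K$, $f$ has a $K$-lift on every ball in $\Omega$ of radius at most $1/K$.
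\end{lemma}
\begin{proof}
Take networks with errors tending to zero and with constants $K_0,\rho$ in Definition~\ref{def:stable}. Along a subsequence, their input and output matrices converge to some $E$ and $W_o$, and the maps $\Phi\circ\iota-\Phi(\iota(0))$ converge uniformly to some $G=(G^p,G^q)$. Then $f=f(0)+W_oG^q$. By Lemma~\ref{lem:flow} and weak continuity, $G^*\omega=E^*\omega$ and
\[
K_0^{-1}\min\{\|E(\xi-\xi')\|,\rho\}\le\|G(\xi)-G(\xi')\|\le K_0\|E(\xi-\xi')\| .
\]
The form $E^*\omega$ is constant, and it is zero in the restricted case. Since $f$ is non-degenerate, $E$ is injective and $W_o$ is surjective. In particular $d\ge m$, and $G$ is uniformly bi-Lipschitz on balls of radius at most $\rho/(2K_0)$.

Complete the rows of $W_o$ to an invertible $d\times d$ matrix $Y$, and write $YG^q=(f-f(0),v)$ and $Y^{-\top}G^p=(P,u)$. This change of coordinates preserves $\omega$. Padding $u$ and $v$ with zeros and setting $w=(u,v)\in\R^{2k}$ gives the lifts.
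\end{proof}

\subsection{A map with no $K$-lift}
We first define the ramps. Let $\delta=1/(2m\nu)$ for an integer $\nu\ge n$. For $j\in\mathbb Z$, let $I_j$ be the interval of length $\delta^2$ centered at $t_j=(j+\frac12)\delta$. Define $\gamma:\R\to\R^m$ by $\gamma(0)=0$, by $\gamma'=0$ outside the $I_j$, and, for $i=1,\dots,m$, by
\[
\gamma'=\begin{cases}\phantom{-}e_i&\text{on }I_j\text{ if }j\equiv2i-2\pmod{2m},\\-e_i&\text{on }I_j\text{ if }j\equiv2i-1\pmod{2m}.\end{cases}
\]
The components $\gamma_i$ take values in $[0,\delta^2]$ and have disjoint supports. On $R=[0,1]^n$, let $g_\delta$ have components $\min\{\gamma_i(\xi_2),\operatorname{dist}(\xi,\partial R)\}$. Then $g_\delta$ is $1$-Lipschitz, vanishes on $\partial R$, and equals $\gamma(\xi_2)$ at distance greater than $\delta^2$ from $\partial R$. Moreover,
\begin{equation}\label{eq:ramps}
\|g_\delta\|\le\delta^2,\qquad \operatorname{vol}(R\setminus Z(g_\delta))\le\delta+2n\delta^2\le2\delta .
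\end{equation}

\begin{lemma}\label{lem:cell}
Given $K$ and $\Lambda$, there is $\delta$ as above such that every $K$-lift $(P,w)$ of $g_\delta$ and every $A\in\R^{2k\times n}$ with $Ae_1=0$ satisfy
\[
\int_R\|Dw-A\|_F^2>\Lambda\delta .
\]
\end{lemma}
\begin{proof}
Suppose that for every $\delta$ there are a $K$-lift $(P,w)$, vanishing at the origin, and a matrix $A$ with $Ae_1=0$ for which the integral is at most $\Lambda\delta$. The matrices $A$ and the forms $\alpha$ are bounded as $\delta\to0$. By (L2), along a subsequence the lifts converge uniformly to a $K$-lift $(P^0,w^0)$ of the zero map. Since $\|\partial_1w\|_{L^2}^2\le\Lambda\delta$, we have $\partial_1w^0=0$. We will show that $\partial_1P^0=0$ as well, which contradicts the injectivity of $(0,P^0,w^0)$.

Fix $i$ and a smooth function $\chi$ supported in the interior of $R$. The implied constants below are independent of $\delta$. Put
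\[
\phi(\xi)=w(\xi)-A\xi,\qquad z(\xi)=\alpha(e_1,e_2)\,\xi_1-\omega(w(\xi),Ae_2).
\]
The functions $z$ are uniformly bounded and uniformly Lipschitz. Evaluate \eqref{eq:lift} on $(e_1,e_2)$ and use $\partial_1w=\partial_1\phi$. For small $\delta$ we get, a.e.\ on the support of $\chi$,
\begin{equation}\label{eq:12}
\gamma'(\xi_2)^\top\partial_1P=\partial_1z-\omega(\partial_1\phi,\partial_2\phi).
\end{equation}
We test this identity against $\zeta(\xi)=\chi(\xi)\psi(\xi_2)$, where
\[
\psi(t)=\sum_js_j\,\ell\Big(\frac{t-t_j}{\delta}\Big),\qquad
\ell(\tau)=\min\Big\{\log\frac1\delta,\ \max\Big\{0,\log\frac1{2|\tau|}\Big\}\Big\},
\]
and $s_j\in\{0,\pm1\}$ is the value of $\gamma_i'$ on $I_j$. The $j$-th summand is supported in $[j\delta,(j+1)\delta]$, has $L^1$ norm at most $\delta$, and equals $s_j\log(1/\delta)$ on $I_j$.

\emph{The linear term.} The nonzero $s_j$ alternate in sign, so $\Xi(t)=\int_0^t\psi$ satisfies $|\Xi|\le\delta$. Two integrations by parts give
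\[
\int\zeta\,\partial_1z=\int\Xi(\xi_2)\,\partial_2(z\,\partial_1\chi)=O(\delta).
\]

\emph{The quadratic term.} We claim that $\|\zeta\|_{\rm BMO}=O(1)$. On a cube of side $r\ge\delta$, the mean of $|\zeta|$ is at most $3\sup|\chi|$. On a cube of side $r<\delta$ with center $\xi_0$, at most two summands of $\psi$ are nonzero. Each is, up to sign, a truncated, shifted and rescaled logarithm, so its BMO norm is bounded by an absolute constant. Hence $\chi(\xi_0)\psi$ has mean oscillation $O(1)$ on this cube. The mean of $|(\chi-\chi(\xi_0))\psi|$ is at most $O(r)\cdot2\delta/r$, and the claim follows.

By the Poincar\'e inequality and the Sobolev extension theorem, $\phi-\avg_R\phi$ extends to an element of $W^{1,2}(\R^n)$ whose gradient has squared $L^2$ norm $O(\delta)$. The expression $\omega(\partial_1\phi,\partial_2\phi)$ is a sum of $k$ Jacobians, so Proposition~\ref{prop:clms} gives
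\[
\int\zeta\,\omega(\partial_1\phi,\partial_2\phi)=O(\delta).
\]

\emph{The left-hand side.} We have $\psi\gamma'=\frac{\delta}{m}\log\frac1\delta\;\mu_\delta\,e_i$, where $\mu_\delta=\frac m\delta|\gamma_i'|$ is nonnegative, has period $2m\delta$, and has mean one. Therefore \eqref{eq:12} yields
\[
-\int\mu_\delta(\xi_2)\,P_i\,\partial_1\chi=\int\mu_\delta(\xi_2)\,\chi\,\partial_1P_i=O\Big(\frac1{\log(1/\delta)}\Big).
\]
The probability measures $\mu_\delta(\xi_2)\,d\xi$ on $R$ converge weakly to Lebesgue measure, and $P\to P^0$ uniformly. Thus $\int P^0_i\,\partial_1\chi=0$. As $i$ and $\chi$ were arbitrary, $\partial_1P^0=0$.
\end{proof}

Let $B$ be the closed unit ball of $\R^n$, and let $\G$ be the set of $1$-Lipschitz maps $B\to\R^m$ with support in the interior of $B$.

\begin{lemma}\label{lem:nolift}
For every $K$, some $C^\infty$ map in $\G$ has no $K$-lift.
\end{lemma}
\begin{proof}
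Suppose not. By mollification and (L2), every $f\in\G$ then has a $K$-lift. Define
\[
\theta(f)=\inf_{K\text{-lifts of }f}\ \esssup_{Z(f)}\|Dw\|_F^2,\qquad \Theta=\sup_{f\in\G}\theta(f)\in[0,nK^2].
\]
Take $\delta$ from Lemma~\ref{lem:cell} with $\Lambda=6+4nK^2$. Then choose $f\in\G$ with $\theta(f)>\Theta-\delta$.

\emph{Step 1: finitely many plates detect every lift.} A \emph{plate} is a closed $(n-1)$-dimensional cube $C\subset Z(f)$, of any orientation. Let $l_C$ be its side and $\Pi_C$ the orthogonal projection onto its direction space. Let $M_C(w)\in\R^{2k\times n}$ be the mean over $C$ of the tangential derivative of $w$, extended by zero in the normal direction. For a unit edge vector $\tau$, the vector $M_C(w)\tau$ is the mean of $(w(y+l_C\tau)-w(y))/l_C$ over a face of $C$. Hence $M_C(w)$ is continuous in $C$, and
\begin{equation}\label{eq:MC}
\|M_C(w)-M_C(w')\|_F\le2\sqrt n\;l_C^{-1}\sup_C\|w-w'\| .
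\end{equation}
Fix a countable dense family of plates, no two of which lie in the same hyperplane.

Let $(P,w)$ be a $K$-lift of $f$. By the choice of $f$ and (L3), $w$ is differentiable at some $\xi\in Z(f)$ where $\|Dw(\xi)\|_F^2>\Theta-\delta$ and $Dw(\xi)v=0$ for a unit vector $v$. As a plate centered at $\xi$ and orthogonal to $v$ shrinks, $M_C(w)$ tends to $Dw(\xi)\Pi_C=Dw(\xi)$. So some plate of the family satisfies
\begin{equation}\label{eq:detect}
\|M_C(w)\|_F^2>\Theta-\delta .
\end{equation}
This is an open condition on $w$ by \eqref{eq:MC}, and the $K$-lifts of $f$ that vanish at the origin form a compact set. Thus finitely many plates $C_1,\dots,C_r$ of the family suffice for all $K$-lifts of $f$. By (L2) again, there is $\kappa>0$ such that, whenever $\sup\|f'-f\|<\kappa$, every $K$-lift of $f'$ satisfies \eqref{eq:detect} for one of these plates.

\emph{Step 2: inserting the ramps.} For an integer $M$, let $\Sigma_i$ be a right prism with base $C_i$ and height $l_{C_i}/M$. Tile it by $M^{n-1}$ closed $n$-dimensional cubes, and call such a cube \emph{free} if it meets no other prism. For large $M$ all prisms lie in $Z(f)$. Also, at least half of the cubes of each prism are free for large $M$, because $C_i\cap C_j$ has $(n-1)$-dimensional measure zero when $i\ne j$.

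Write each free cube of $\Sigma_i$ as $\xi_0+tO(R)$, where $t=l_{C_i}/M$ and $O$ is orthogonal with $Oe_1$ normal to $C_i$. On this cube, add $t\,g_\delta(O^\top(\xi-\xi_0)/t)$ to $f$. The free cubes have disjoint interiors, $f$ is constant on each of them, and $g_\delta$ vanishes on $\partial R$. So the resulting map $f'$ belongs to $\G$, and $\sup\|f'-f\|<\kappa$ for large $M$. By \eqref{eq:ramps}, $Z(f')$ contains all but a fraction $2\delta$ of each $\Sigma_i$.

\emph{Step 3: the contradiction.} Since $\theta(f')\le\Theta$, the map $f'$ has a $K$-lift with $\|Dw\|_F^2\le\Theta+\delta$ a.e.\ on $Z(f')$. It satisfies \eqref{eq:detect} for some $C_i$. Put $A=(\avg_{\Sigma_i}Dw)\Pi_{C_i}$. This matrix is an average of the matrices $M_{C_i}(w(\cdot+y))$ over normal vectors $y$ with $\|y\|\le l_{C_i}/M$. By \eqref{eq:MC}, $\|A-M_{C_i}(w)\|_F\le2\sqrt nK/M$. Hence $\|A\|_F^2>\Theta-2\delta$, provided $M$ was taken large in terms of $n,K,\delta$. The Frobenius product of $\avg_{\Sigma_i}Dw$ with $A$ equals $\|A\|_F^2$, so
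\[
\avg_{\Sigma_i}\|Dw-A\|_F^2=\avg_{\Sigma_i}\|Dw\|_F^2-\|A\|_F^2
\le(\Theta+\delta+2\delta nK^2)-(\Theta-2\delta)=\frac{\Lambda\delta}{2}.
\]
At least half of the cubes are free, so the mean of $\|Dw-A\|_F^2$ over some free cube is at most $\Lambda\delta$. Rescaling this cube to $R$ gives a $K$-lift of $g_\delta$ and a matrix $AO$ with $AOe_1=0$, in contradiction with Lemma~\ref{lem:cell}.
\end{proof}

\subsection{Proof of statement (ii) of Theorems \ref{th:main} and \ref{th:general}}
Choose disjoint closed balls $B_K$, $K=1,2,\dots$, in the interior of $\Omega$, with radii $r_K\le1/K$ and centers $\xi_K\to0$. Let $g^K\in\G$ be smooth and have no $K^2$-lift. Set
\[
f(\xi)=\frac{r_K}{K}\,g^K\Big(\frac{\xi-\xi_K}{r_K}\Big)\qquad\text{on }B_K .
\]
On $m$ further disjoint balls let $f$ be a nonzero smooth bump in the direction $e_1,\dots,e_m$, respectively, and let $f=0$ elsewhere. The bumps make $f$ non-degenerate. Since $\|Df\|\le1/K$ on $B_K$, the map $f$ is $C^1$, and it is $C^\infty$ away from the origin.

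If $f$ were stably approximable with $d\le m+k$, then by Lemma~\ref{lem:red} and (L1) the map $g^K/K$ would have a $K$-lift $(P,w)$ for large $K$. But then $(P/K,w)$ would be a $K^2$-lift of $g^K$, a contradiction.

For the last claim, let $\mathcal D\subset\mathrm{Lip}_1$ be the set of degenerate maps. Let $\mathcal L_K\subset\mathrm{Lip}_1$ be the set of maps that have a $K$-lift on the ball of radius $1/K$ about the origin. These sets are closed, by compactness of the unit spheres and by (L2). By Lemma~\ref{lem:red}, their union contains all stably approximable elements of $\mathrm{Lip}_1$.

It remains to see that they have empty interior. For $f\in\mathrm{Lip}_1$ and $0<r\le1/K$, the map $\xi\mapsto f(\max\{0,1-r/\|\xi\|\}\,\xi)$ is in $\mathrm{Lip}_1$, is within $r$ of $f$, and is constant on the ball of radius $r$. Adding on this ball a rescaled copy of the map of Lemma~\ref{lem:nolift} gives a map outside $\mathcal L_K$. Adding instead $m$ small disjoint bumps gives a map outside $\mathcal D$. Both are in $\mathrm{Lip}_1$ and within $2r$ of $f$. \qed

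\subsection{Realizing shears with bounded sensitivity}
For a potential $V$ on $\R^d$, define the shears
\[
\sS_V(p,q)=(p,q+\nabla V(p)),\qquad \sT_V(p,q)=(p-\nabla V(q),q).
\]
A \emph{chain} is a finite sequence of shears with $C^\infty$ potentials. Switching on the potentials one after the other, linearly in time, gives a path $\Psi^t$ from the identity to the composition $\Psi$ of the chain. The \emph{sensitivity} of the chain on a bounded open set $\U$ is
\[
\Gamma=\sup_t\ \sup_{x\in\U}\|D\Psi(x)\,D\Psi^t(x)^{-1}\| .
\]
The coefficients of $\tilde\sigma$ in \eqref{eq:pot} are all positive, so for increasing $\sigma$ a layer offers only convex potentials. The next lemma shows that this costs at most a factor of two.

\begin{lemma}\label{lem:real}
For every chain of sensitivity $\Gamma$ on $\U$ and every $\eps>0$, there is an HDNN with $\|\Phi-\Psi\|\le\eps$ on $\U$ and $\|\partial x_N/\partial x_j\|\le2\Gamma$ for all $j$ and a.e.\ $x_0\in\U$.
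\end{lemma}
\begin{proof}
Convergence of potentials is meant in $W^{2,\infty}$ on every ball. The Hessians of the potentials of a chain are locally uniformly continuous. So, by the chain rule, a small perturbation of these potentials changes $\Psi^t$ and $D\Psi^t$ little, uniformly in $t$ and a.e.\ on $\U$. The sensitivity therefore also changes little.

Let $\K$ be the convex cone of $C^\infty$ functions that are limits of finite sums
\begin{equation}\label{eq:cone}
\sum_ic_i\,\tilde\sigma(a_i^\top z+b_i)+\text{an affine function},\qquad c_i\ge0 .
\end{equation}
Let $\mathcal Q$ be the space of polynomials of degree at most two.

\emph{Step 1: $\K+\mathcal Q$ is dense in $C^\infty$.} Let $\beta\in C_c^\infty(\R)$. If $\beta\ge0$, then $(\tilde\sigma*\beta)(a^\top z)\in\K$. Indeed, the Riemann sums of the convolution converge with two derivatives, because $\sigma'$ is bounded and continuous outside a finite set.

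For general $\beta$, choose $\vartheta\in C_c^\infty(\R)$ with $\vartheta\ge0$ everywhere and $\vartheta\ge\sup|\beta|$ near $0$. Put $G_r=\tilde\sigma*\vartheta(\cdot/r)$. For large $r$ we have $\beta+\vartheta(\cdot/r)\ge0$, so
\[
(\tilde\sigma*\beta)(a^\top z)+G_r(a^\top z)+G_r(-a^\top z)\in\K .
\]
The function $G_r(t)+G_r(-t)$ is even, and its fourth derivative is bounded by $2\|\sigma'\|_{L^\infty}\|\vartheta''\|_{L^1}/r$. Its difference from its Taylor polynomial of degree two thus tends to zero. Hence the closure of $\K+\mathcal Q$ contains all the functions $(\tilde\sigma*\beta)(a^\top z)$, and also their closed span, since $\beta$ may change sign.

This span is dense by the classical argument in \cite{pinkus}. Differentiating $(\tilde\sigma*\beta)(\lambda a^\top z)$ $l$ times at $\lambda=0$ gives $(\tilde\sigma*\beta)^{(l)}(0)\,(a^\top z)^l$. The coefficient is nonzero for some $\beta$, because $\tilde\sigma$ is not a polynomial. The powers $(a^\top z)^l$ span all polynomials.

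\emph{Step 2: removing the quadratic part.} Choose $b$ such that $\sigma$ is $C^1$ near $b$ and $\sigma'(b)\ne0$, and let $s$ be the sign of $\sigma'(b)$. Up to affine terms, $\lambda^{-2}\tilde\sigma(\lambda a^\top z+b)$ tends to $\frac12\sigma'(b)(a^\top z)^2$ as $\lambda\to0$. Thus $sY\in\K$ for every convex $Y\in\mathcal Q$.

Let $Y_0=\frac s2\|z\|^2$, $\sS=\sS_{Y_0}$ and $\sT=\sT_{Y_0}$. On each pair $(p_i,q_i)$, the maps $\sS$, $\sT\sS$, $\sS\sT\sS,\dots,(\sT\sS)^3$ act by
\[
\begin{bmatrix}1&0\\s&1\end{bmatrix},\quad
\begin{bmatrix}0&-s\\s&1\end{bmatrix},\quad
\begin{bmatrix}0&-s\\s&0\end{bmatrix},\quad
\begin{bmatrix}-1&-s\\s&0\end{bmatrix},\quad
\begin{bmatrix}-1&-s\\0&-1\end{bmatrix},\quad
\begin{bmatrix}-1&0\\0&-1\end{bmatrix}.
\]
So $(\sT\sS)^6=I$. Every map along the path of these twelve shears is a convex combination of two consecutive partial products, and has norm at most $\sqrt3$.

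By Step 1 we may assume, with an arbitrarily small loss, that each potential $V$ of the chain lies in $\K+\mathcal Q$. Then $V/M+Y_0\in\K$ for a large integer $M$. Replace $\sS_V$ by $M$ copies of
\[
\sS_{V/M}=(\sT\sS)^5\,\sT\circ\sS_{V/M+Y_0},
\]
and treat $\sT_V$ symmetrically. The new chain has the same composition, and all its potentials are in $\K$. Each of its intermediate maps is $G\circ\Psi^t$ for some $t$ and some symplectic matrix $G$ with $\|G^{-1}\|=\|G\|\le\sqrt3$. So the sensitivity grows by a factor of at most $\sqrt3<2$.

\emph{Step 3: passing to layers.} Approximate each potential of the new chain by a sum $V'$ of the form \eqref{eq:cone}, with $c_i=n_i/n_0$ for integers $n_i\ge0$ and a denominator $n_0$ common to the whole chain. Let $h=1/(n_0M')$ for a large integer $M'$. A layer \eqref{eq:hdnn} can perform a single shear with potential $h\tilde\sigma(a_i^\top z+b_i)$, or with any linear potential. Using $n_i$ layers for the $i$-th term, and one for the linear term, realizes the shear with potential $V'/M'$. Repeating this block $M'$ times realizes the shear with potential $V'$. After any number of these layers, the accumulated potential is $tV'+O(1/M')$ for some $t\in[0,1]$, up to a constant.

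Hence every map $x_0\mapsto x_j$ is as close as we wish, together with its Jacobian, to an intermediate map of the chain of Step 2. Since $\partial x_N/\partial x_j=(\partial x_N/\partial x_0)(\partial x_j/\partial x_0)^{-1}$ a.e., the lemma follows.
\end{proof}

\subsection{Proof of statement (i) of Theorems \ref{th:main} and \ref{th:general}}
Extra pairs of coordinates can be left out of the potentials, so we take $d$ equal to the threshold.

For Theorem~\ref{th:main}, let $p_0=(\xi,0_m)$ and $q_0=0$, and read the last $m$ coordinates of $q_N$. Let $V$ be a mollification of the function $H_f$ of Proposition~\ref{prop:alm} with $\|\nabla V-\nabla H_f\|\le\eps/2$. Then $\|D^2V\|\le L$. The chain consisting of $\sS_V$ alone has error at most $\eps/2$ and sensitivity at most $1+L$. Apply Lemma~\ref{lem:real} on $\U_\rho$ with accuracy $\eps/2$.

For Theorem~\ref{th:general}, write $p=(u,P)$ and $q=(v,Q)$ with $P,Q\in\R^m$. The variable $w=(u,v)$ has $2\lceil n/2\rceil\ge n$ coordinates, so we can regard $\Omega$ as a subset of the $w$-space. We start from $w=\xi$, $P=Q=0$, and read $Q$. For the Hamiltonian $H(x)=H_f(w,P)$, the solution of $\dot p=-\partial_qH$, $\dot q=\partial_pH$ is $w=\xi$, $P=0$, $Q=tf(\xi)$.

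Mollify $H$, and approximate the result in $C^2$ by a polynomial $H'$ on a ball containing, in its interior, the closure of the union of all trajectories from $\U_\rho$ up to time one. By Gr\"onwall's inequality, we can ensure that the time-one flow of $H'$ has error at most $\eps/3$, and that its Jacobians between any two times in $[0,1]$ have norm at most $e^{L+1}$.

Write $H'(x)=\sum_ih_i(a_i^\top x)$ with univariate polynomials $h_i$ and unit vectors $a_i\in\R^{2d}$. Let $O_i$ be an orthogonal symplectic matrix with first row $a_i^\top$. The time-$t$ flow of the $i$-th term is $O_i^{-1}\circ\sS_{t\,h_i(p_1)}\circ O_i$. As the step size tends to zero, the Lie--Trotter products of these flows, and all their partial products, converge in $C^1$ on $\U_\rho$ to the flow of $H'$. This is the convergence of splitting methods \cite{hairer}, applied to the system together with its variational equation.

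Every symplectic matrix is a product of nine shears with quadratic potentials \cite[Theorem 3]{jin}. The products whose nine factors have norm at most $r$ form compact sets that exhaust the symplectic group. By Baire's theorem one of them has interior points, and finitely many of its translates cover the compact subgroup of orthogonal symplectic matrices. Hence each $O_i^{\pm1}$ is the composition of a chain of linear shears whose intermediate maps have norm at most a constant $c_d$.

Substituting these chains turns a Lie--Trotter product into a chain. Each of its intermediate maps is a partial product, possibly ending with a fractional step, followed by a symplectic matrix of norm at most $c_d$. For a small step size, its error is thus at most $2\eps/3$ and its sensitivity is at most $c_de^{L+2}$. Lemma~\ref{lem:real} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:rate}}
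\emph{Lower bound.} Let $K=\Gamma_\rho\ge1$, $(P,Q)=\Phi\circ\iota$ and $s=\sqrt{\eps\rho}\in[\eps,\rho]$. By the Borsuk--Ulam theorem on the $(n-2)$-sphere, there is a vector $a\perp e_1$ with $\|a\|=\rho/2$ such that $P_i(a)=P_i(-a)$ for $i=3,\dots,n$. For $n=2$ this condition is empty.

Consider the rectangle with vertices $\pm a$ and $\pm a+se_1$, which lies in $\Omega$ and has perimeter at most $4\rho$. By Lemma~\ref{lem:flow} and Stokes' theorem, $\oint Q^\top dP=0$ along its boundary. On the rectangle $f=\xi_1e_1$ and $\|Q-f\|\le\eps$. Integrating by parts, we obtain
\[
\left|\int_0^s\big(P_1(a+te_1)-P_1(-a+te_1)\big)\,dt\right|
=\left|\oint\xi_1\,dP_1\right|
=\left|\oint(f-Q)^\top dP\right|\le4K\eps\rho=4Ks^2 .
\]
The integrand on the left differs from $P_1(a)-P_1(-a)$ by at most $2Kt$. Therefore $|P_1(a)-P_1(-a)|\le5Ks$. The rectangle with $-se_1$ in place of $se_1$ gives the same bound for $P_2$. Finally, $\|Q(a)-Q(-a)\|\le2\eps\le2Ks$, since $f(\pm a)=0$. Now \eqref{eq:bilip} gives $\rho/K\le\sqrt{54}\,Ks$. Thus $K^4\ge\rho/(54\eps)$, which implies the claim.

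\emph{Upper bound.} Choose $l\ge0$ with $\sqrt\eps/2<2^{-l}\le\sqrt\eps$, and compose the following maps. First, apply $l$ times the squeeze $(p_2,q_2)\mapsto(p_2/2,2q_2)$. Next, apply $\sS_V$ with $V(p)=p_2\sqrt{p_1^2+\eps^2}$. Last, apply a fixed symplectic matrix whose $q$-components are
\[
\tfrac12(q_2+p_1),\quad\tfrac12(q_2-p_1),\quad q_3,\ \dots,\ q_n .
\]
Such a matrix exists because these linear functions are independent and have zero Poisson brackets. Before the last map, the state issued from $(\xi,0_n)$ has $p_1=\xi_1$, $q_2=\sqrt{\xi_1^2+\eps^2}$ and $q_3=\dots=q_n=0$. So the error is at most $\eps/\sqrt2$.

Write the squeeze and the last matrix as fixed chains of linear shears. Trajectories from $\U_1$ reach $\sS_V$ with $|p_2|\le2\sqrt\eps$, where $\|D^2V\|\le1+2\eps^{-1/2}$. The squeezes do not expand $p$. Hence the Jacobian of any number $l'\le l$ of squeezes followed by $\sS_V$ has norm at most $2^l+\|D^2V\|\le5\eps^{-1/2}$. The remaining factors are bounded in terms of $n$, so the chain has sensitivity $O(\eps^{-1/2})$. Lemma~\ref{lem:real} gives the required network. \qed

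\begin{thebibliography}{99}
\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.
\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.
\bibitem{rochau} D. Rochau, R. Chan, and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
\bibitem{murari} D. Murari, T. Furuya, and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{haber} E. Haber and L. Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems}, 34:014004, 2017.
\bibitem{galimberti} C. L. Galimberti, L. Furieri, L. Xu, and G. Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing non-vanishing gradients by design. \emph{IEEE Trans. Automat. Control}, 68, 2023. arXiv:2105.13205.
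\bibitem{jin} P. Jin, Z. Zhang, A. Zhu, Y. Tang, and G. E. Karniadakis. SympNets: intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks}, 132:166--179, 2020. arXiv:2001.03750.
\bibitem{tapley} B. K. Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.
\bibitem{feng} L. Feng, Y. Tang, Y. Xie, R. Zhang, and A. Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.
\bibitem{celledoni} E. Celledoni, D. Murari, B. Owren, C.-B. Sch\"onlieb, and F. Sherry. Dynamical systems' based neural networks. arXiv:2210.02373, 2022.
\bibitem{zakwan} M. Zakwan, M. d'Angelo, and G. Ferrari-Trecate. Universal approximation property of Hamiltonian deep neural networks. arXiv:2303.12147, 2023.
\bibitem{bk} D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. \emph{Geom. Funct. Anal.}, 8:273--282, 1998.
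\bibitem{mcmullen} C. T. McMullen. Lipschitz maps and nets in Euclidean space. \emph{Geom. Funct. Anal.}, 8:304--314, 1998.
\bibitem{viera} R. Viera. Densities non-realizable as the Jacobian of a 2-dimensional bi-Lipschitz map are generic. arXiv:1603.07310, 2016.
\bibitem{dkk} M. Dymond, V. Kalu\v{z}a, and E. Kopeck\'a. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. \emph{Geom. Funct. Anal.}, 28:589--644, 2018.
\bibitem{takac} J. Tak\'a\v{c}. Failure of Lang's Flat Chain Conjecture and non-regularity of the prescribed Jacobian equation. arXiv:2506.13718, 2025.
\bibitem{muller} S. M\"uller. Higher integrability of determinants and weak convergence in $L^1$. \emph{J. Reine Angew. Math.}, 412:20--34, 1990.
\bibitem{clms} R. Coifman, P.-L. Lions, Y. Meyer, and S. Semmes. Compensated compactness and Hardy spaces. \emph{J. Math. Pures Appl.}, 72:247--286, 1993.
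\bibitem{alm} D. Azagra, E. Le Gruyer, and C. Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.}, 64, 2021. arXiv:1810.10288.
\bibitem{fs} C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. \emph{Acta Math.}, 129:137--193, 1972.
\bibitem{hairer} E. Hairer, C. Lubich, and G. Wanner. \emph{Geometric Numerical Integration}. Springer, 2nd edition, 2006.
\end{thebibliography}
\end{document}
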